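\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ME}{\mathsf{E}}
\newcommand{\VAR}{\mathsf{VAR}}
\newcommand{\COV}{\mathsf{COV}}
\newcommand{\BIAS}{\mathsf{BIAS}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[A short proof for difference-based autocovariance estimators]
{A short proof of $\sqrt n$ consistency for difference-based autocovariance
estimators in a change point model with $m$-dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

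\begin{abstract}
Levine and Tecuapetla-G\'omez studied difference-based autocovariance estimators
when the signal is a continuous function plus a step function and the errors are
$m$-dependent. Their main results are a bias bound for differences of any order
and, for Gaussian errors, the $\sqrt n$ consistency of the first-order estimators.
We give short, self-contained proofs of both. The bias bound is obtained with
explicit constants, and an example attaining it shows that the symbol $o$ in its
original statement has to be read as $\bigO$. Consistency is obtained by bounding
the variance of a mean squared difference in terms of its bias, without computing
any covariance or using the positions of the jumps. This argument needs only four
moments and applies to every deterministic signal. It shows that the conclusion
of the consistency theorem holds if and only if the squared increments of the
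signal add up to $o(\sqrt n)$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

Suppose that we observe
\begin{equation}\label{eq.model}
  y_i=\mu_i+\veps_i,\qquad i=1,\ldots,n,
\end{equation}
where the signal $(\mu_i)$ is deterministic and unknown. The errors are centered
and stationary, and their autocovariances $\gamma_h=\ME[\veps_i\veps_{i+h}]$
vanish for $|h|>m$. We wish to estimate $\gamma_0,\ldots,\gamma_m$ without
fitting the signal. In the semiparametric change point model of \citet{LT},
\begin{equation}\label{eq.signal}
  \mu_i=f(i/n)+g(i/n),\qquad
  g(x)=a_0+\sum_{j=1}^{K}\delta_j\,\ind\{x\ge\tau_j\}.
\end{equation}
Here $f$ is continuous on $[0,1]$, the change points are
$0<\tau_1<\cdots<\tau_K=1$, and $\delta_j=a_j-a_{j-1}$ are the jumps between
consecutive levels. The last level $a_K=g(1)$ is arbitrary and may equal
$a_{K-1}$. The identifiability constraint $\int_0^1f=0$ will play no role.

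Estimating a variance from squared differences is an idea of \citet{vN}, developed
for nonparametric regression by \citet{Rice} and \citet{HKT}, and for
$m$-dependent errors by \citet{MS}. For discontinuous signals, the closest
predecessor of \citet{LT} is \citet{TM}. Their Lemma~1 expresses the bias due to
a step function through its quadratic variation and the partial sums of the
weights. Their Theorem~6 gives $\sqrt n$ consistency of second-order estimators
for Gaussian errors and step signals with quadratic variation $o(\sqrt n)$. Their
Theorem~7 treats non-Gaussian errors with four moments and piecewise H\"older
signals with bounded jumps.

Among later contributions, \citet{HNX} compute exactly the mean and variance of
sums of squared differences for a step signal and independent errors. Both are
affine functions of
\begin{equation}\label{eq.V}
  V_n=\sum_{i=1}^{n-1}(\mu_{i+1}-\mu_i)^2
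\end{equation}
or of its circular version, and our Propositions~\ref{prop.bias}
and~\ref{prop.var} are inequalities of the same shape. \citet[Theorem~3.1]{Chan}
compares difference-based long-run variance estimators under a Lipschitz trend
with jumps to the same estimators under a zero signal. \citet{GKLS} make such a
comparison for autoregressive errors and bounded mean shifts. Each of these
change point results restricts the spacing or the number of the jumps.

The contribution of this paper is a short proof of the two main results of
\citet{LT}, their Theorems~1 and~2. The original argument uses ten lemmas,
Gaussian fourth moment identities and two long variance expansions. Most of the
work goes into following the covariance of two squared differences as their
indices move past a change point. We show that this can be omitted. A squared
difference is independent of all but boundedly many others, so only the individual
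variances matter, and the signal enters the sum of these variances only through
the bias. The bias in turn is at most a constant times $V_n/n$.

The tools are standard: summation by parts, the Cauchy--Schwarz inequality, and
the elementary variance bound for $m$-dependent sums familiar from the literature
following \citet{HR}. Used in this order, they also remove Gaussianity and the
spacing of the jumps from the consistency theorem, and they replace its three
growth conditions by one that is necessary and sufficient.

Section~\ref{sec.main} states the two theorems, and Section~\ref{sec.prop} states
the finite sample bounds behind the second. Appendices~\ref{app.A}
and~\ref{app.B} contain the proofs, which use no result from the papers cited.

\section{Main results}\label{sec.main}

We first fix the notation. Write $f_i=f(i/n)$ and $g_i=g(i/n)$. Let $\omega$ be a
modulus of continuity of $f$, that is, a nondecreasing function with
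$\omega(0+)=0$ and $|f(x)-f(x')|\le\omega(|x-x'|)$. Put
\[
  L=m+1,\qquad \omega_n=\omega(L/n),\qquad
  J_K=\sum_{j=1}^K\delta_j^2,\qquad J_K^{||}=\sum_{j=1}^K|\delta_j|.
\]
In asymptotic statements the signal may depend on $n$, while $m$, the weights
below and the law of the errors are fixed.

Let $\ell\ge1$ with $N=n-\ell L\ge1$, and let the weights
$\bs d=(d_0,\ldots,d_\ell)$ satisfy
\begin{equation}\label{eq.weights}
  \sum_{s=0}^\ell d_s=0,\qquad \sum_{s=0}^\ell d_s^2=1.
\end{equation}
The variance estimator of order $\ell$ and gap $m+1$ is
\[
  \bs Q_{\ell,m+1}(\bs y)=\frac1N\sum_{i=1}^N\Delta^2(y_i),
  \qquad \Delta(y_i)=\sum_{s=0}^\ell d_s\,y_{i+sL}.
\]
Our bound on its bias involves the weights through
\[
  c_r=d_0+\cdots+d_r,\qquad C_p=\sum_{r=0}^{\ell-1}|c_r|^p\quad(p=1,2).
\]
For comparison, the constants in Theorem~1 of \citet{LT} are, in this notation,
\begin{align*}
  R_\ell(\bs d)&=\Big(\sum_{r=0}^{\ell-1}\sum_{s=0}^r|d_s|\Big)
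                 \Big(\sum_{r=0}^{\ell-1}(\ell-r)\sum_{s=0}^r|d_s|\Big),\\
  P_\ell(\bs d)&=\sum_{r=0}^{\ell-1}(\ell-r)c_r^2
                 +2\sum_{r=0}^{\ell-2}(\ell-1-r)^2\sum_{s=0}^r d_sc_s.
\end{align*}
For the first theorem we keep their spacing condition,
\begin{equation}\label{eq.spacing}
  \tau_{j+1}-\tau_j>\ell L/n,\qquad j=1,\ldots,K-1.
\end{equation}

\begin{theorem}\label{theo.bias}
In the model \eqref{eq.model}--\eqref{eq.signal}, under \eqref{eq.weights} and
\eqref{eq.spacing},
\begin{equation}\label{eq.bias}
  0\le\ME[\bs Q_{\ell,m+1}(\bs y)]-\gamma_0
  \le C_1^2\,\omega_n^2+2C_1^2\,\omega_n\frac{LJ_K^{||}}{N}+C_2\frac{LJ_K}{N}.
\end{equation}
Moreover, $C_1^2\le R_\ell(\bs d)$ and $C_2\le P_\ell(\bs d)$, so that
\begin{equation}\label{eq.biasO}
  \ME[\bs Q_{\ell,m+1}(\bs y)]=\gamma_0+\bigO(\omega_n^2)
  +\bigO\Big(\omega_n\frac{LR_\ell(\bs d)J_K^{||}}{N}\Big)
  +\bigO\Big(\frac{LP_\ell(\bs d)J_K}{N}\Big).
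\end{equation}
\end{theorem}

\begin{remark}\label{rem.sharp}
Theorem~1 of \citet{LT} is \eqref{eq.biasO}, printed with $o$ in place of $\bigO$
and with a further, smaller remainder $o(\omega_n^2/N)$. With the usual meaning of
$o$ that statement is false. Take $\ell=1$, $f(x)=x-1/2$, $\omega(t)=t$,
$g(x)=\ind\{x\ge1/2\}$ and $n>2L$. Then $\mu_{i+L}-\mu_i$ equals $1+\omega_n$ for
$L$ indices and $\omega_n$ for the other $N-L$, so the bias is exactly
\[
  \frac{\omega_n^2}{2}+\frac{\omega_nL}{N}+\frac{L}{2N}.
\]
This is asymptotic to $L/(2n)$, whereas the printed statement would make it
$o(1/n)$. Since $C_1^2=C_2=1/2$ here, the example also gives equality in the upper
bound \eqref{eq.bias}. The original proof derives its remainders from inequalities
with fixed constants, and an earlier arXiv version of the theorem has $\bigO$. We
therefore take \eqref{eq.biasO} to be the intended assertion.
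\end{remark}

Because $J_K\le J_K^{||}\max_j|\delta_j|$ and $\omega_n\to0$, Corollary~1 of
\citet{LT} follows at once.

\begin{corollary}
In the setting of Theorem~\ref{theo.bias}, let $g$ depend on $n$, with uniformly
bounded jumps and $J_{K_n}^{||}=o(n)$. Then
$\ME[\bs Q_{\ell,m+1}(\bs y)]\to\gamma_0$.
\end{corollary}

We turn to the first-order estimators. For $n>m+1$ put $n_h=n-h$ and
\[
  Q_h=\frac1{2n_h}\sum_{i=1}^{n_h}(y_i-y_{i+h})^2,\qquad h=0,\ldots,m+1.
\]
Thus $Q_0=0$, and the autocovariance estimators of \citet{LT} are
\begin{equation}\label{eq.gammahat}
  \wh\gamma_h=Q_{m+1}-Q_h,\qquad h=0,\ldots,m.
\end{equation}
We write $\BIAS(\wh\gamma_h)=\ME[\wh\gamma_h]-\gamma_h$. To control variances we
assume that
\begin{equation}\label{eq.errors}
  \kappa:=\sup_i\ME[\veps_i^4]<\infty,\qquad
  (\veps_i)_{i\le k}\text{ and }(\veps_i)_{i>k+m}
  \text{ are independent for every }k.
\end{equation}
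Gaussian errors in \eqref{eq.model} satisfy \eqref{eq.errors} with
$\kappa=3\gamma_0^2$, since uncorrelated jointly Gaussian families are
independent.

\begin{theorem}\label{theo.rootn}
Consider the model \eqref{eq.model} with an arbitrary signal and with errors
satisfying \eqref{eq.errors}. Then
\begin{equation}\label{eq.rootn}
  \sqrt n\,\BIAS(\wh\gamma_h)=o(1)\quad\text{and}\quad
  \VAR(\sqrt n\,\wh\gamma_h)=\bigO(1)\qquad\text{for all }h=0,\ldots,m
\end{equation}
if and only if $V_n=o(\sqrt n)$. In particular, \eqref{eq.rootn} holds for the
signal \eqref{eq.signal} with $K=K_n$ whenever, for some $\epsilon>0$,
\begin{equation}\label{eq.growth}
  \omega_n=o(n^{-1/4}),\qquad K_n=o(n^{\epsilon}),\qquad
  \max_{1\le j\le K_n}|\delta_j|=o(n^{-\epsilon}).
\end{equation}
\end{theorem}

Theorem~2 of \citet{LT} is the last assertion, under the additional assumptions
that the errors are Gaussian and that \eqref{eq.spacing} holds with $\ell=1$.

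\begin{remark}
Under \eqref{eq.spacing} each increment $g_{i+1}-g_i$ contains at most one jump,
so the triangle inequality gives $\sqrt{V_n}\le\sqrt n\,\omega_n+\sqrt{J_K}$.
Hence $\omega_n=o(n^{-1/4})$ and $J_{K_n}=o(\sqrt n)$ suffice for
\eqref{eq.rootn}, and both the number and the size of the jumps may diverge. This
covers the hypotheses of the earlier arXiv version of \citet{LT}, in which $f$ has
a bounded derivative, $K_n=o(n^{1/2-\epsilon})$ and
$\max_j|\delta_j|=o(n^{\epsilon/2})$. That version prints $o(n^{-1})$ instead of
$o(1)$ for the scaled bias, a rate ruled out by the example in
Remark~\ref{rem.sharp}.
\end{remark}

\begin{remark}
The necessity of $V_n=o(\sqrt n)$ concerns the estimators \eqref{eq.gammahat}
only. For step signals with separated jumps, other combinations of squared
differences cancel the bias due to the signal; see \citet{HNX} and \citet{Liu}.
\end{remark}

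\section{Finite sample properties of the first-order estimators}\label{sec.prop}

In this section the signal is arbitrary. The two propositions are proved in
Appendix~\ref{app.B}. Both are stated in terms of the value of $Q_h$ in the absence
of noise,
\[
  B_h=\frac1{2n_h}\sum_{i=1}^{n_h}(\mu_i-\mu_{i+h})^2,\qquad h=0,\ldots,m+1.
\]

\subsection{On the bias of $\wh\gamma_h$}
Only second moments of the errors are needed here.

\begin{proposition}\label{prop.bias}
In the model \eqref{eq.model}, for $1\le h\le m+1$,
\[
  \ME[Q_h]=\gamma_0-\gamma_h+B_h,\qquad 0\le B_h\le\frac{h^2V_n}{2n_h}.
\]
Consequently, $\BIAS(\wh\gamma_h)=B_{m+1}-B_h$ for $0\le h\le m$.
\end{proposition}

\subsection{On the variance of $\wh\gamma_h$}
\citet{LT} reach consistency through the variance expansions in their Theorems~3
and~4. We neither use nor reproduce those expansions. The following inequality
takes their place.

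\begin{proposition}\label{prop.var}
In the model \eqref{eq.model}, under \eqref{eq.errors}, for $1\le h\le m+1$,
\[
  \VAR(Q_h)\le\frac{8(4m+3)}{n_h}\,(\kappa+2\gamma_0B_h).
\]
\end{proposition}

\appendix

\section{Proof of Theorems~\ref{theo.bias} and~\ref{theo.rootn}}\label{app.A}

\begin{proof}[Proof of Theorem~\ref{theo.bias}]
The errors appearing in $\Delta(y_i)$ are centered and uncorrelated, so
\eqref{eq.weights} gives
\begin{equation}\label{eq.exact}
  \ME[\bs Q_{\ell,m+1}(\bs y)]-\gamma_0
  =\frac1N\sum_{i=1}^N\big(\Delta(f_i)+\Delta(g_i)\big)^2.
\end{equation}
Since $c_\ell=0$, summation by parts gives
$\Delta(v_i)=\sum_{r=0}^{\ell-1}c_r(v_{i+rL}-v_{i+(r+1)L})$ for any sequence
$(v_i)$. Hence $|\Delta(f_i)|\le C_1\omega_n$ and
\[
  \Delta(g_i)=-\sum_{r=0}^{\ell-1}\sum_{j=1}^K
  c_r\,\delta_j\,\ind\{i+rL<n\tau_j\le i+(r+1)L\}.
\]
For fixed $i$ at most one of these indicators is nonzero, because by
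\eqref{eq.spacing} the interval $(i,i+\ell L]$ contains at most one point
$n\tau_j$. For fixed $(r,j)$ the indicator is nonzero for at most $L$ values of
$i$. Therefore
\[
  \sum_{i=1}^N|\Delta(g_i)|^p\le L\,C_p\sum_{j=1}^K|\delta_j|^p,\qquad p=1,2.
\]
Expanding the square in \eqref{eq.exact} now yields \eqref{eq.bias}.

It remains to compare constants. Each factor of $R_\ell(\bs d)$ is at least $C_1$.
The first sum in $P_\ell(\bs d)$ is at least $C_2$, and the second is nonnegative
because $2\sum_{s=0}^rd_sc_s=c_r^2+\sum_{s=0}^rd_s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo.rootn}]
Suppose that $V_n=o(\sqrt n)$. By Proposition~\ref{prop.bias} every $B_h$, and
hence every $\BIAS(\wh\gamma_h)$, is $o(n^{-1/2})$. Proposition~\ref{prop.var}
then gives
\[
  \VAR(\wh\gamma_h)\le2\,\VAR(Q_{m+1})+2\,\VAR(Q_h)=\bigO(1/n).
\]
Conversely, $V_n/(2n_1)=B_1$ equals $\BIAS(\wh\gamma_0)-\BIAS(\wh\gamma_1)$ if
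$m\ge1$, and $\BIAS(\wh\gamma_0)$ if $m=0$. So \eqref{eq.rootn} forces
$V_n=o(\sqrt n)$.

Finally, assume \eqref{eq.signal} and \eqref{eq.growth}. The triangle inequality
for the Euclidean norm gives
\[
  \sqrt{V_n}\le\sqrt n\,\omega(1/n)+\sum_{i=1}^{n-1}|g_{i+1}-g_i|
  \le\sqrt n\,\omega_n+K_n\max_j|\delta_j|=o(n^{1/4}).\qedhere
\]
\end{proof}

\section{Proofs of the Propositions used in Appendix~\ref{app.A}}\label{app.B}

Fix $1\le h\le m+1$, and put $b_i=(\mu_i-\mu_{i+h})/\sqrt2$ and
$\eta_i=(\veps_i-\veps_{i+h})/\sqrt2$. Then $B_h=n_h^{-1}\sum_ib_i^2$ and
\begin{equation}\label{eq.decomp}
  Q_h=B_h+\frac1{n_h}\sum_{i=1}^{n_h}Z_i,\qquad Z_i=2b_i\eta_i+\eta_i^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop.bias}]
We have $\ME[Z_i]=\ME[\eta_i^2]=\gamma_0-\gamma_h$, which gives $\ME[Q_h]$. The
formula for the bias follows from \eqref{eq.gammahat}, since $\gamma_{m+1}=0$ and
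$Q_0=B_0=0$. By the Cauchy--Schwarz inequality,
$2b_i^2\le h\sum_{k=i}^{i+h-1}(\mu_{k+1}-\mu_k)^2$. Each $k$ occurs for at most
$h$ values of $i$, so summing over $i$ gives $2n_hB_h\le h^2V_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.var}]
The variable $Z_i$ is a function of $(\veps_i,\veps_{i+h})$. By \eqref{eq.errors},
$Z_i$ and $Z_j$ are therefore independent when $|i-j|>2m+1$. For the other pairs
we use $\COV(Z_i,Z_j)\le(\ME[Z_i^2]+\ME[Z_j^2])/2$, and \eqref{eq.decomp} gives
\[
  \VAR(Q_h)\le\frac{4m+3}{n_h^2}\sum_{i=1}^{n_h}\ME[Z_i^2].
\]
Since $\eta_i^2\le\veps_i^2+\veps_{i+h}^2$, we have $\ME[\eta_i^2]\le2\gamma_0$
and $\ME[\eta_i^4]\le4\kappa$. Thus
\[
  \ME[Z_i^2]\le8b_i^2\,\ME[\eta_i^2]+2\,\ME[\eta_i^4]\le16\gamma_0b_i^2+8\kappa,
\]
and the sum over $i$ is at most $8n_h(\kappa+2\gamma_0B_h)$.
\end{proof}

\end{document}
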